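\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Safe}{\mathcal P_{\rm safe}}

\title{Globally Optimal Policy Optimization for\\ Safe Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study teams of agents that control their own Markov decision processes, share an arbitrary reward, and obey safety constraints. The problem is nonconvex, and successive convex relaxation is only known to reach stationary points. We prove that, with relative-entropy surrogates, the sampling noise of the method is enough for global optimality. With $N$ agents, horizon $H$ and $A$ actions per agent, a single run visits a globally $\eps$-optimal policy with probability at least $\exp(-O((NH\log A)^2/\eps^2))$, whatever the state spaces. Every iterate satisfies each agent's own constraint exactly, and nonconvex shared constraints require no constraint qualification. We deduce a planner whose running time is also independent of the state spaces. It extends to coupled dynamics with likelihood ratio at most $L$, at the cost of a factor $L$ in the exponent. Under the randomized exponential time hypothesis, the exponent $LN^2H^2/\eps^2$ is optimal up to subpolynomial factors, simultaneously in all four parameters.
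\end{abstract}

\section{Introduction}

Robots in a warehouse and transmitters in a network have their own dynamics and their own safety budgets, but they are rewarded for what they achieve together. Yu, Yang, Kolar and Wang \cite[Appendix A.2]{YYKW} model this situation as a constrained multi-agent Markov decision process (MDP) with independent transitions. They apply successive convex relaxation to it. In each round, every agent builds a convex surrogate from sampled trajectories and solves a constrained problem of its own. Their convergence theorem gives conditions under which limit points of successive convex relaxation are stationary.

This leaves three questions. First, a stationary point can be far from optimal. For a team, no choice of policy class removes this difficulty, because the reward is multilinear in the agents' occupancy measures. Second, from an infeasible start, feasibility is obtained by assuming that there are no infeasible stationary points. Third, the policies used during training need not be safe.

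Global guarantees might seem out of reach. The finite-horizon tabular problem is NP-complete \cite{GZ}, and it is NEXP-complete when the dynamics are coupled \cite{BGIZ}. Noise can carry a gradient method out of a bad basin, but the general bounds are exponential in the dimension \cite{RRT}. Here the dimension grows with the number of states and may be infinite.

We show that the dimension plays no role. Let $q$ be any feasible policy, and let $B\ge1$ bound its relative entropy from the initial policy. An on-policy relaxation method, with no added noise, does as well as $q$ up to $\eps$ with probability at least $\exp(-O(B^2/\eps^2))$. With finite action sets, $B=NH\log A$ works for every $q$. The probability is small, but we also show that no algorithm can have a substantially better exponent than restarts of this method.

\paragraph{Related work.}
Exact algorithms for transition-independent teams \cite{BZLG,DAD} take time exponential in the number of states in the worst case. Gradient methods for cooperative problems and for games with independent chains come with equilibrium guarantees \cite{LOPP,Etesami}, and can converge to suboptimal policies \cite{ZMSW}.

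The closest results concern \emph{free games}, which are our unconstrained problem with $H=1$. For two players with $S$ states each, their value can be approximated in time $\exp(O(\log S+\log^2A/\eps^2))$ \cite{AIM,BH}. For $N$ players, Aaronson, Impagliazzo and Moshkovitz \cite{AIM} give the exponent $N^4\log^2(SA)/\eps^2$. They also state a bound that is quadratic in $N\log(SA)$, with an unspecified power of $1/\eps$. It rests on subsampling at growing arity, which was recently revisited in \cite{BCCFM}. Manurangsi and Raghavendra \cite{MR} treat one-round problems of fixed arity with a density parameter that corresponds to $1/L$. Bellare, Feige and Kilian \cite{BFK} showed that two-prover free games with polynomially many rounds characterize PSPACE. It was therefore known that independence makes the unconstrained value easier to approximate. These works do not analyze policy optimization or safety, and do not determine the exponent in all the parameters.

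Our proofs use several known ideas. Guessing a small sample of an optimal solution goes back to \cite{AKK}. Fitting a target by multiplicative updates appears in \cite{SS,TTV}. Our interpolation is a form of Owen's diagonal formula \cite{Owen}. Switching between the objective and a violated constraint is due to Polyak \cite{Polyak}; see also \cite{XLL}. The planner uses sparse sampling \cite{KMN} and the soft Bellman recursion \cite{ZBD}. The lower bound combines birthday repetition \cite{AIM} with a device that Golowich \cite{Golowich} introduced to obtain tight bounds for two-player games: one player is paid for correlating with a hash of the other's answers.

\paragraph{Our contribution.}
Theorem~\ref{thm:main} is a dimension-free guarantee of global optimality for a safe on-policy method. Its main ingredient is a correlated minibatch which, after a change of measure, estimates a secant of the objective with a total variance that does not grow with $N$. Theorem~\ref{thm:plan} turns it into a planner that needs only simulators. The exponent improves the bounds above even for $N$-player free games. Theorem~\ref{thm:lower} gives a matching lower bound in every polynomial regime of $L$, $N$, $H$ and $1/\eps$.

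\section{Background}

There are $N\ge2$ agents. Agent $i$ has standard Borel state and action spaces, an initial distribution $\mu^i$, and transition kernels $P^i_t$. Its trajectory is $z^i=(s^i_1,a^i_1,\dots,s^i_H,a^i_H)$. We write $z=(z^1,\dots,z^N)$, and $z^{-i}$ for the trajectories of the other agents. We write $\langle g,p\rangle=\int g\,dp$.

\paragraph{Decentralized policies.}
A local policy chooses each action from the agent's own history, using private randomness. We identify it with the law $p^i$ of $z^i$. The set $\mathcal P^i$ of these laws is defined by linear conditions: $s_1^i$ has law $\mu^i$, and each next state is generated by $P_t^i$. Hence $\mathcal P^i$ is convex and closed in total variation.

A decentralized policy is a product $p=\bigotimes_i p^i$ with $p^i\in\mathcal P^i$. For a function $F$ of joint trajectories, we write $F(p)=\langle F,p\rangle$. The notation $F(x,p^{-i})$ means that agent $i$ has trajectory $x$ and the others are averaged out. The function $F(\cdot,p^{-i})$ is the gradient of $F(p)$ with respect to $p^i$.

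\paragraph{Constrained problem.}
Agent $i$ has a private cost $d^i(z^i)\in[0,1]$ and a budget $D_0^i$. Its safe policies form the convex set
\[
\Safe^i=\{p^i\in\mathcal P^i:\langle d^i,p^i\rangle\le D_0^i\}.
\]
The team has a reward $R(z)$ and a possibly empty family of shared costs $C_l(z)$ with thresholds $c_l$. The problem is
\begin{equation}\label{eq:problem}
\text{maximize } R(p)\quad\text{subject to}\quad p^i\in\Safe^i\ \text{ for all } i,\qquad C_l(p)\le c_l\ \text{ for all } l.
\end{equation}
We assume that it is feasible and denote the supremum by $\OPT$. Both the objective and the shared constraints are nonconvex. All functions and algorithmic choices are assumed measurable.

\section{Algorithm}

Fix an accuracy $\eps\in(0,1]$, a step size $\eta$ and a batch size $M$. Let $p_k$ be the policy in round $k$.

The round begins with a \emph{constraint test}. The test either returns an index $l$ with $C_l(p_k)\ge c_l+\eps$, or passes. It may pass only if $C_l(p_k)\le c_l+2\eps$ for all $l$. We set $F=-C_l$ in the first case and $F=R$ in the second. Without shared constraints, $F=R$ always.

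Next, each agent $j$ draws independent trajectories $z^j,y_1^j,\dots,y_M^j$ from $p_k^j$. We call $z$ the \emph{anchor}. Draw $\theta_1,\dots,\theta_M$ independently and uniformly from $[0,1]$. Given these, set independently for each $m$ and $j$
\[
w_m^j=\begin{cases}z^j&\text{with probability }\theta_m,\\ y_m^j&\text{otherwise.}\end{cases}
\]
Agent $i$ uses the sampled gradient
\begin{equation}\label{eq:grad}
g^i(x)=\frac1M\sum_{m=1}^M F(x,w_m^{-i}).
\end{equation}
Each $w_m$ has law $p_k$, so $g^i$ is an unbiased estimate of $F(\cdot,p_k^{-i})$. For $M=1$ it is the ordinary estimate from one joint trajectory.

Finally, each agent solves its own convex problem
\begin{equation}\label{eq:step}
\bar p_k^i=\operatorname*{argmax}_{p^i\in\Safe^i}\ \big\{\eta\langle g^i,p^i\rangle-\KL(p^i\|p_k^i)\big\}.
\end{equation}
The maximizer exists and is unique; see Appendix~\ref{app:main}.

\begin{algorithm}[h]
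\caption{Successive entropic relaxation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} policies $p_0^i\in\Safe^i$ and parameters $\eps,\eta,M,K$.
\FOR{$k=0,\dots,K-1$}
\STATE Choose $F$ by applying the constraint test to $p_k$.
\STATE Sample trajectories from $p_k$ and form $g^1,\dots,g^N$ by \eqref{eq:grad}.
\STATE In parallel, each agent obtains $p_{k+1}^i$ by solving \eqref{eq:step}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The local problem.}
Suppose that rewards and costs are sums of stage terms and that $p_k^i$ is Markov. Then \eqref{eq:step} is a single-agent constrained MDP with a relative-entropy penalty. Its solution is Markov, because passing to the Markov policy with the same state-action marginals preserves the linear terms and cannot increase the penalty.

\paragraph{Initialization.}
When each agent has at most $A\ge2$ actions, let $u^i$ be the law of the uniformly random policy. Every $q^i\in\mathcal P^i$ satisfies $dq^i/du^i\le A^H$. Take $p_0^i$ to minimize $\KL(\cdot\|u^i)$ over $\Safe^i$. By the projection inequality \eqref{eq:pyth} below, every feasible $q$ then satisfies
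\begin{equation}\label{eq:B}
\KL(q\|p_0)\le NH\log A.
\end{equation}

\section{Theoretical Result}

We make two assumptions. The first fixes the scale.

\begin{assumption}\label{as:scale}
For some $L\ge1$, the functions $R$ and $C_l$ take values in $[0,L]$, and their means are at most $1$ under every decentralized policy.
\end{assumption}

For transition-independent teams with returns in $[0,1]$, this holds with $L=1$. Larger values of $L$ describe coupled dynamics, as explained in Section~\ref{sec:app}. Put
\[
\sigma^2=L\Big(4+\frac NM\Big),\qquad \eta=\frac{\eps}{2\sigma^2},\qquad \kappa=\frac{\eps^2}{8\sigma^2}.
\]

\begin{assumption}\label{as:solver}
The local solver returns $p_{k+1}^i\in\Safe^i$ with $p^i_{k+1}\ge e^{-\kappa/N}\bar p_k^i$ as measures.
\end{assumption}

The exact solution qualifies. So does any safe policy, for example a fitted nonlinear model, whose log-probabilities of actions are within $\kappa/(NH)$ of the exact ones.

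\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:scale} and~\ref{as:solver} hold. Let $q$ be feasible for \eqref{eq:problem}, with $\KL(q\|p_0)\le B$ for some $B\ge1$. Run Algorithm~\ref{alg} with $K=\lceil 2B/\kappa\rceil$. Every iterate satisfies all private constraints. With probability at least
\[
\tfrac14e^{-2KB}\ \ge\ \tfrac14\exp\big(-33\,\sigma^2B^2/\eps^2\big),
\]
there is a $k<K$ such that
\begin{equation}\label{eq:good}
R(p_k)\ge R(q)-\eps\qquad\text{and}\qquad C_l(p_k)\le c_l+2\eps\ \text{ for all } l.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. With $M=N$, the exponent is $O(LB^2/\eps^2)$. The states, the actions, the horizon and the number of agents enter only through $B$, and the number of shared constraints does not enter at all. The ordinary one-trajectory method, $M=1$, has the same guarantee with an extra factor $N$ in the exponent.

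By \eqref{eq:B}, for finite action sets $q$ may be any feasible policy, so the guarantee is global. Among $\lceil4e^{2KB}\log(1/\beta)\rceil$ independent runs, some iterate satisfies \eqref{eq:good} with probability at least $1-\beta$. All these runs start from the same policy.

The next theorem removes the local solver and the constraint test. It assumes only that we can sample from $\mu^i$ and $P_t^i(\cdot\mid s,a)$ and evaluate $R$, $C_l$ and $d^i$. Each such call, and each elementary operation on real numbers, costs one unit. A policy is returned as $N$ randomized programs, each of which sees only its own agent's history.

\begin{theorem}\label{thm:plan}
Suppose Assumption~\ref{as:scale} holds, each agent has at most $A\ge2$ actions, and there are $m$ shared constraints. Suppose that, for a known $\xi\in(0,1]$, each agent has some policy with private cost at most $D_0^i-\xi$. There is an algorithm that, with probability at least $1-\beta$, returns a decentralized policy $\hat p$ with
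\[
\hat p^i\in\Safe^i\ \text{ for all } i,\qquad C_l(\hat p)\le c_l+\eps\ \text{ for all } l,\qquad R(\hat p)\ge\OPT-\eps.
\]
The cost of computing and executing $\hat p$ is at most
\[
\exp\!\Big(O\Big(\frac{L\,(NH\log A)^2}{\eps^2}\Big)\Big)\cdot\Big(\frac{m+2}{\xi}\Big)^{O(H)}\log^2\frac2\beta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:plan}. Our last theorem shows that the exponent is the right one. We use the randomized exponential time hypothesis (ETH) in the following form: no bounded-error algorithm decides 3SAT with $s$ clauses in time $\exp(o(s))$ \cite{IPZ}.

\begin{theorem}\label{thm:lower}
Assume randomized ETH. Fix nonnegative rationals with $e_1+2e_2+2e_3+2e_4=1$. There is a family of unconstrained problems with two actions per agent, with simulators and rewards computable in time polynomial in a size parameter $n$, and with
\[
L=O(n^{e_1}),\qquad N=O(n^{e_2}),\qquad H=O(n^{e_3}),\qquad 1/\eps=O(n^{e_4}),
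\]
on which no bounded-error algorithm estimates $\OPT$ within $\eps$ in time $\exp(n^{1-\alpha})$, for any $\alpha>0$. One can take $L=1$ if $e_1=0$, and $N=2$ if $e_2=0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. On these problems $LN^2H^2/\eps^2=O(n)$, so Theorem~\ref{thm:plan} and a Monte Carlo evaluation take time $\exp(O(n))$.

The scope of these results is limited in three ways. Safety during training concerns the private constraints and relies on each agent being able to solve its local problem. Shared constraints are met approximately, and only at the selected iterate. The policies depend on time, and we claim nothing for a fixed parametric class that cannot represent the local updates.

\section{Application to Constrained Multi-Agent MDPs}\label{sec:app}

\paragraph{Independent transitions.}
Consider the discounted model of \cite[Appendix A.2]{YYKW}. After rescaling, the joint stage reward and the private stage costs lie in $[0,1]$, and discounted sums are multiplied by $1-\gamma$. Suppose each agent has at most $A$ actions and a policy with slack $\xi$. Truncate the problem at
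\[
H=\Big\lceil\frac{\log(2N/(\eps\xi))}{1-\gamma}\Big\rceil
\]
and lower every budget by $\eps\xi/(2N)$.

The discarded tails are at most $\gamma^H\le\eps\xi/(2N)$. A safe policy of the truncated problem is therefore safe in the original one, however it is continued. The truncated problem has slack at least $\xi/2$.

Conversely, take a feasible policy of the original problem. Let each agent independently replace it, with probability $\eps/N$, by its policy with slack $\xi$. The result is feasible for the truncated problem. Mixing and truncation each lose at most $\eps$ in reward. Thus Theorems~\ref{thm:main} and~\ref{thm:plan} give exactly safe, globally $O(\eps)$-optimal policies on arbitrary state spaces, with exponent
\[
O\Big(\frac{N^2\log^2A}{(1-\gamma)^2\eps^2}\,\log^2\frac{2N}{\eps\xi}\Big).
\]
The comparison class contains all decentralized history-dependent policies, and hence every parametric class of local policies.

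\paragraph{Coupled transitions.}
Now let the agents affect one another, while each still observes only its own history. Choose independent reference models $\mu^i,P_t^i$. Suppose the true initial law has density $\lambda_0$ with respect to $\bigotimes_i\mu^i$. Suppose also that the true law of the next joint state, given the joint past, has density $\lambda_t$ with respect to $\bigotimes_iP_t^i$. Put $\Lambda=\prod_{t=0}^{H-1}\lambda_t$.

The action probabilities are the same in both models. Hence the true trajectory law of a decentralized policy is $\Lambda$ times its reference law. If $\Lambda\le L$ and the true reward and costs lie in $[0,1]$, multiplying them by $\Lambda$ gives an equivalent problem that satisfies Assumption~\ref{as:scale}. In this reduction all constraints are treated as shared, and the planner must be able to evaluate $\Lambda$.

For example, $\lambda_t\le1+c/H$ gives $L\le e^c$. Every finite decentralized partially observable MDP also fits, with observations as local states and uniform reference models, although $L$ may then be exponential in $NH$. Theorems~\ref{thm:plan} and~\ref{thm:lower} show that the exponent grows linearly with this measure of coupling.

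\section{Example}

The noise in Algorithm~\ref{alg} is essential. Take two agents, one state, one stage and four actions. The reward is $1$ if both agents choose the first action, $1/2$ if neither does, and $0$ otherwise. Start from the uniform policy and use exact gradients in \eqref{eq:step}.

If each agent chooses the first action with probability $x$, its gradient is $x$ at that action and $(1-x)/2$ at the others. Starting from $1/4$, the probability $x$ therefore decreases to $0$, for every step size. The reward $x^2+(1-x)^2/2$ never exceeds $1/2$, while $\OPT=1$.

Now impose the shared constraint $C=1-R$ with threshold $1/4$. The same iterates converge to an infeasible stationary point of $C$, which is the situation excluded by Assumption~3 of \cite{YYKW}. Theorem~\ref{thm:main} applies to both versions of the example.

\appendix

\section{Other applications}

Theorem~\ref{thm:main} also selects equilibria in constrained stochastic games with independent dynamics \cite{Altman}. Let agent $i$ have its own payoff $R^i(z)\in[0,1]$. Let $q$ be any constrained Nash equilibrium, meaning that $q^i$ maximizes $R^i(\cdot,q^{-i})$ over $\Safe^i$ for every $i$.

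Take $R=N^{-1}\sum_iR^i$. For each $i$ and each $\nu\in\Safe^i$, add the shared cost
\[
C_{i,\nu}(z)=\tfrac12\big(1+R^i(\nu,z^{-i})-R^i(z)\big)\in[0,1]
\]
with threshold $1/2$. Then $q$ is feasible, and the constraint test consists of $N$ single-agent constrained best-response problems. With the probability stated in Theorem~\ref{thm:main}, some iterate is a safe policy from which no agent gains more than $4\eps$ by a safe deviation. Its average payoff is at least that of $q$ minus $\eps$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze a fictitious run in which the anchors are drawn from $q$. We then compare it with the actual run. By Assumption~\ref{as:scale}, each $F\in\{R,-C_l\}$ takes values in an interval of length $L$ and satisfies
\begin{equation}\label{eq:second}
\langle F^2,p\rangle\le L\qquad\text{for every decentralized policy }p.
\end{equation}

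\begin{lemma}\label{lem:secant}
Let $p$ and $q$ be decentralized policies. Form \eqref{eq:grad} with $y_1,\dots,y_M$ drawn from $p$ and the anchor $z$ drawn from $q$. Then
\[
\E\sum_i\langle g^i,q^i-p^i\rangle=F(q)-F(p),\qquad \E\sum_i\Var_{p^i}(g^i)\le\sigma^2 .
\]
Here $\Var_{p^i}(g^i)$ is the variance of $g^i(x)$ over $x\sim p^i$, with the samples held fixed.
\end{lemma}

\begin{proof}
Let $r_\theta^j=(1-\theta)p^j+\theta q^j$. Since $\mathcal P^j$ is convex, $r_\theta=\bigotimes_jr_\theta^j$ is a decentralized policy. The coordinates of $z$ are independent, so $w_m$ has law $r_\theta$ given $\theta_m=\theta$. By multilinearity,
\[
\E\sum_i\langle g^i,q^i-p^i\rangle
=\int_0^1\sum_i\langle F(\cdot,r_\theta^{-i}),q^i-p^i\rangle\,d\theta
=\int_0^1\frac{d}{d\theta}F(r_\theta)\,d\theta .
\]
This proves the first claim.

For the second, fix $z$ and put
\[
\nu_\theta^j=(1-\theta)p^j+\theta\delta_{z^j},\qquad \nu_\theta=\bigotimes_j\nu_\theta^j,\qquad \varphi_\theta^i=F(\cdot,\nu_\theta^{-i}).
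\]
In $L^2(\nu_\theta)$, the function $\varphi_\theta^i-F(\nu_\theta)$ is the orthogonal projection of $F$ onto the mean-zero functions of coordinate $i$. These $N$ subspaces are mutually orthogonal. Bessel's inequality gives
\[
\sum_i\Var_{\nu_\theta^i}(\varphi_\theta^i)\le\langle F^2,\nu_\theta\rangle .
\]
Since $\nu_\theta^i\ge(1-\theta)p^i$, every bounded $\varphi$ satisfies $\Var_{\nu_\theta^i}(\varphi)\ge(1-\theta)\Var_{p^i}(\varphi)$. Also $\E_z\nu_\theta=r_\theta$. Hence \eqref{eq:second} gives
\[
\E_z\sum_i\Var_{p^i}(\varphi_\theta^i)\le\frac{L}{1-\theta}.
\]
The square root of the left side is a seminorm of $(\varphi^i_\theta)_i$. Put $\bar g^i=\E[g^i\mid z]=\int_0^1\varphi_\theta^i\,d\theta$. Minkowski's inequality yields
\[
\E_z\sum_i\Var_{p^i}(\bar g^i)\le\Big(\int_0^1\sqrt{\frac L{1-\theta}}\,d\theta\Big)^2=4L.
\]

Given $z$, the $M$ terms of $g^i$ are independent with mean $\bar g^i$. As $\Var_{p^i}$ is a nonnegative quadratic form,
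\[
\E\Var_{p^i}(g^i)\le\E\Var_{p^i}(\bar g^i)+\frac1M\,\E\Var_{p^i}\big(F(\cdot,w_1^{-i})\big).
\]
The last expectation is at most $\int_0^1\langle F^2,p^i\otimes r_\theta^{-i}\rangle\,d\theta\le L$. Summing over $i$ finishes the proof.
\end{proof}

\paragraph{One update.}
We use the following result of Csisz\'ar \cite[Theorems 2.1 and 2.2]{Csiszar}. Let $\mathcal E$ be a convex set of probability measures, closed in total variation, on which $\KL(\cdot\|\tilde p)$ is not identically infinite. Then $\KL(\cdot\|\tilde p)$ has a unique minimizer $\bar p$ in $\mathcal E$, and
\begin{equation}\label{eq:pyth}
\KL(\nu\|\bar p)\le\KL(\nu\|\tilde p)\qquad\text{for all }\nu\in\mathcal E.
\end{equation}
Problem \eqref{eq:step} is this minimization with $\mathcal E=\Safe^i$ and $\tilde p\propto e^{\eta g^i}p_k^i$. It therefore has a unique solution, and
\begin{equation}\label{eq:one}
\KL(q^i\|\bar p_k^i)\le\KL(q^i\|p_k^i)-\eta\langle g^i,q^i\rangle+\log\langle e^{\eta g^i},p_k^i\rangle .
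\end{equation}
The range of $\eta g^i$ has length at most $\eta L\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, the last term is at most $\eta\langle g^i,p_k^i\rangle+\eta^2\Var_{p_k^i}(g^i)$.

Put $\Phi_k=\KL(q\|p_k)=\sum_i\KL(q^i\|p_k^i)$. By Assumption~\ref{as:solver}, all iterates satisfy the private constraints, and
\begin{equation}\label{eq:drift}
\Phi_{k+1}\le\Phi_k-\eta\sum_i\langle g^i,q^i-p_k^i\rangle+\eta^2\sum_i\Var_{p_k^i}(g^i)+\kappa .
\end{equation}

\paragraph{The fictitious run.}
Let $T$ be the first $k$ at which \eqref{eq:good} holds, with $T=\infty$ if there is none. For $k<T$, the function chosen in round $k$ satisfies
\begin{equation}\label{eq:gap}
F(q)-F(p_k)\ge\eps .
\end{equation}
Indeed, if the test returns $l$, then $C_l(p_k)\ge c_l+\eps\ge C_l(q)+\eps$. If it passes, the second half of \eqref{eq:good} holds, so the first half fails.

Let $\mathbb P$ be the law of the $K$ rounds of the algorithm. Let $\mathbb Q$ be the law of the same process, except that the anchor is drawn from $q$ in every round $k<T$. Condition on everything that precedes the anchor in such a round. By Lemma~\ref{lem:secant}, \eqref{eq:drift} and \eqref{eq:gap}, the expected change of $\Phi_k$ under $\mathbb Q$ is at most
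\[
-\eta\eps+\eta^2\sigma^2+\kappa=-\kappa .
\]
It follows that, for all $k\le K$,
\begin{equation}\label{eq:stop}
\E_{\mathbb Q}\Phi_{\min(k,T)}+\kappa\sum_{j<k}\mathbb Q(T>j)\le B.
\end{equation}
Since $\Phi\ge0$, we obtain $\mathbb Q(T\ge K)\le B/(\kappa K)\le1/2$.

\paragraph{Change of measure.}
The two processes differ only in the conditional laws of the anchors. In a round $k<T$, the relative entropy between these laws is exactly $\Phi_k$. The chain rule and \eqref{eq:stop} give
\[
\KL(\mathbb Q\|\mathbb P)=\sum_{k<K}\E_{\mathbb Q}\big[\Phi_k\mathbf 1\{k<T\}\big]\le KB.
\]
Apply the data-processing inequality to the event $E=\{T<K\}$. It gives
\[
KB\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2 .
\]
As $\mathbb Q(E)\ge1/2$, we conclude that $\mathbb P(E)\ge\frac14e^{-2KB}$. Finally,
\[
2KB\le32\sigma^2B^2/\eps^2+2B\le33\sigma^2B^2/\eps^2 .
\]
This proves the theorem. \qed

A Monte Carlo constraint test is also allowed. Suppose it errs with conditional probability at most $1/(4K)$ in each round. In the argument above, stop at the first error as well as at $T$. Then $\mathbb Q(E)\ge1/4$, and the success probability is at least $e^{-4KB}/16$.

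\section{Proof of Theorem~\ref{thm:plan}}\label{app:plan}

\paragraph{Soft-optimal policies.}
Fix an agent, drop its index, and let $\mathcal A$ be its action set. For a bounded function $W$ of its trajectory, define on histories $h=(s_1,a_1,\dots,s_t)$
\[
Q_H(h,a)=W(h,a),\qquad V_t(h)=\log\frac1{|\mathcal A|}\sum_ae^{Q_t(h,a)},
\]
\[
Q_t(h,a)=\E_{s'\sim P_t(\cdot\mid s_t,a)}V_{t+1}(h,a,s')\qquad(t<H).
\]
Let $\pi[W]$ be the law of the policy that plays $a$ with probability $e^{Q_t(h,a)-V_t(h)}/|\mathcal A|$. Thus $\pi[0]=u$.

\begin{lemma}\label{lem:soft}
(a) For every local policy $q$ and all bounded $W$ and $g$,
\[
\KL(q\|\pi[W+g])\le\KL(q\|\pi[W])-\langle g,q\rangle+\log\langle e^g,\pi[W]\rangle .
\]
(b) Let $|W|\le\Gamma$ with $\Gamma\ge1$, and let $\zeta\in(0,1)$. There is a randomized local policy whose law is within total variation $\zeta$ of $\pi[W]$. It uses $(HA\Gamma/\zeta)^{O(H)}$ simulator calls, operations and evaluations of $W$.
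\end{lemma}

\begin{proof}
(a) We have $\log(d\pi[W]/du)=\sum_t(Q_t-V_t)$. Under any local policy $q$, the mean of this sum telescopes to $\langle W,q\rangle-Z(W)$, where $Z(W)=\E_\mu V_1$. Therefore
\[
\KL(q\|\pi[W+g])-\KL(q\|\pi[W])=-\langle g,q\rangle+Z(W+g)-Z(W).
\]
Substituting $p'=\pi[W+g]$ for $q$ gives
\[
Z(W+g)-Z(W)=\langle g,p'\rangle-\KL(p'\|\pi[W]).
\]
By Jensen's inequality, this is at most $\log\langle e^g,\pi[W]\rangle$.

(b) At the current history, grow a fresh tree with $n$ independent successors for each node and action. Run the recursion with sample averages in place of expectations, and draw the action from the resulting probabilities.

The true values satisfy $|V_t|\le\Gamma$. At a given node and action, their average over the successors differs from $Q_t$ by more than $\alpha$ with probability at most $2e^{-n\alpha^2/(2\Gamma^2)}$. There are at most $(2nA)^H$ node-action pairs. For some $n$ polynomial in $H,A,\Gamma,1/\alpha$, no such deviation occurs with probability at least $1-\alpha$.

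Both steps of the recursion are $1$-Lipschitz in the supremum norm. On this event the errors at the root are therefore at most $H\alpha$, and the action probabilities are correct within a factor $e^{2H\alpha}$. Each action distribution is thus within total variation $3H\alpha$ of the exact one. Take $\alpha=\zeta/(3H^2)$ and couple the $H$ steps.
\end{proof}

\paragraph{The comparator.}
We prove the theorem with $5\eps$ in place of $\eps$. Set $B=NH\log A$ and $M=N$, and take $\eta$ and $K$ as in Theorem~\ref{thm:main}. Put $\tau=\eps\xi/(8N)\le\eps/16$.

Choose a feasible policy with reward at least $\OPT-\eps$. Let each agent independently replace it, with probability $\eps/N$, by its policy with slack $\xi$. Call the result $q$. Some agent switches with probability at most $\eps$, and $R$ and $C_l$ have means in $[0,1]$ under every decentralized policy. Hence
\[
R(q)\ge\OPT-2\eps,\qquad C_l(q)\le c_l+\eps,\qquad \langle d^i,q^i\rangle\le D_0^i-8\tau .
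\]

\paragraph{One run.}
Start with $W^i=0$, and write $p^i=\pi[W^i]$ throughout. All estimates below are sample means with target accuracy $\tau$. Repeat the following steps $K$ times.
\begin{enumerate}
\item For each $i$, estimate $\langle d^i,p^i\rangle$. While the estimate exceeds $D_0^i-6\tau$, subtract $\tau d^i$ from $W^i$ and estimate again. Abandon the run if an agent makes more than $2(B+K)/\tau^2$ subtractions in total.
\item Record $(W^1,\dots,W^N)$ as a candidate.
\item Estimate every $C_l(p)$. If some estimate exceeds $c_l+5\eps/2$, set $F=-C_l$. Otherwise set $F=R$.
\item Form \eqref{eq:grad} with $y_1,\dots,y_M$ drawn from $p$ and the anchor drawn from $u=\bigotimes_iu^i$. Add $\eta g^i$ to $W^i$.
\end{enumerate}
Call a candidate \emph{good} if
\[
R(p)\ge R(q)-\eps,\qquad C_l(p)\le c_l+3\eps\ \text{ for all }l,\qquad\langle d^i,p^i\rangle\le D_0^i-5\tau\ \text{ for all } i.
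\]

First consider an ideal run. Its samples from $p$ are exact, its anchors come from $q$, and any estimate with error above $\tau$ is replaced by the true value. A subtraction then occurs only when $\langle d^i,p^i-q^i\rangle\ge\tau$. By Lemma~\ref{lem:soft}(a) and Hoeffding's lemma, it lowers $\KL(q^i\|p^i)$ by at least $\tau^2-\tau^2/8\ge\tau^2/2$. Step 4 raises this quantity by at most $\eta L\le1$. The ideal run is therefore never abandoned.

Every candidate of the ideal run meets the last condition for being good. If the candidate is not good, Step 3 ensures \eqref{eq:gap}. Lemma~\ref{lem:soft}(a) takes the place of \eqref{eq:one}, and subtractions only lower the relative entropy. So \eqref{eq:drift} holds between consecutive candidates. The argument leading to \eqref{eq:stop} shows that the ideal run records a good candidate with probability at least $1/2$.

\paragraph{Implementation.}
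Here ``polynomial'' means polynomial in $N$, $H$, $A$, $L$, $1/\eps$ and $(m+2)/\xi$. A run makes polynomially many estimates. By Hoeffding's inequality, polynomially many exact samples make all of them accurate with probability at least $7/8$. Each $W^i$ is polynomially bounded and can be evaluated at polynomial cost.

Generate the samples by Lemma~\ref{lem:soft}(b). Choose an inverse polynomial $\zeta\le\tau/(NL)$ so small that all samples can be coupled with exact ones, except with probability $1/8$. With anchors from $q$, the implemented run then records a good candidate with probability at least $1/4$.

Since $dq/du\le e^B$, drawing the $K$ anchors from $u$ reduces this probability by a factor of at most $e^{KB}$. Perform $\lceil4e^{KB}\log(2/\beta)\rceil$ independent runs. With probability at least $1-\beta/2$, some candidate is good.

\paragraph{Selection.}
Each candidate defines an executable decentralized policy $\hat p$ through Lemma~\ref{lem:soft}(b). Its reward and costs differ from those of $p$ by at most $NL\zeta\le\tau$. Using fresh samples, estimate the reward and all costs of every $\hat p$ within $\tau$, with total failure probability at most $\beta/2$.

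Keep the candidates whose estimated private costs are at most $D_0^i-\tau$ and whose estimated shared costs are at most $c_l+4\eps$. Every good candidate is kept. Return the kept candidate with the largest estimated reward. It satisfies the private constraints exactly and the shared constraints within $5\eps$. Its reward is at least $\OPT-3\eps-3\tau\ge\OPT-4\eps$.

The total cost is $e^{KB}\log^2(2/\beta)$ times a polynomial raised to the power $O(H)$. Both $KB$ and $H\log(NHAL/\eps)$ are $O(LB^2/\eps^2)$. This gives the stated bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two published results. The first is Dinur's quasi-linear PCP theorem, with her degree reduction \cite{Dinur}. There are a finite alphabet $\Sigma$, a constant $c\in(0,1)$, and a polynomial-time reduction with the following properties. A 3SAT formula with $s$ clauses is mapped to a regular multigraph of constant degree on $n\le s\,\mathrm{polylog}(s)$ vertices, with a constraint on the labels of the endpoints of each edge. If the formula is satisfiable, some labeling by $\Sigma$ satisfies every edge. Otherwise every labeling violates at least a fraction $c$ of the edges.

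We may assume that there are no loops. To remove them, take the bipartite double cover and join the two copies of each vertex by an equality constraint; this changes $c$ by a constant factor. We may also assume that $n$ is large and that each edge has a satisfying pair of labels, since otherwise the instance is easily decided.

The second result is the $L^1$ Berry--Esseen bound \cite[Chapter 3]{CGS}. For independent uniform signs $\omega_j$ and a real vector $y$, it implies
\begin{equation}\label{eq:BE}
\Big|\,\E\Big|\sum_j\omega_jy_j\Big|-\sqrt{2/\pi}\,\|y\|_2\Big|\le3\|y\|_\infty .
\end{equation}

\paragraph{Construction.}
Half of the agents are \emph{left} agents and half are \emph{right} agents. The initial state of each agent consists of $b$ slots, so each side has $r=Nb/2$ slots. All slots are independent.

A right slot contains a uniformly random edge. Its owner answers with a satisfying pair of labels for that edge, encoded by $O(1)$ binary actions through a fixed surjection.

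A left slot has $\ell$ positions. Position $j$ contains a uniformly random vertex $v_j$ and a uniformly random table $\omega_j:\Sigma\to\{-1,1\}$, all independent. The owner answers with one sign $a$ for the whole slot.

The state simply records past actions. Transitions are thus local and deterministic, and $H=O(b)$.

A \emph{hit} is a pair of a left position and a right slot such that the position's vertex is an endpoint of the slot's edge. Let $X$ be the number of hits. If $X\ne1$, put $Y=0$. If $X=1$, put $Y=a\,\omega_j(\chi)$. Here $j$ is the position of the hit, $a$ is the answer for its left slot, and $\chi$ is the label that the right slot of the hit gives to $v_j$. The reward is $(1+Y)/2$.

Each of the $r^2\ell$ possible hits has probability $2/n$. They are pairwise independent, because the graph is regular and has no loops. With $\rho=2r^2\ell/n$, we obtain
\begin{equation}\label{eq:hit}
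\Pr(X=1)\ge\E X-\E[X(X-1)]\ge\rho(1-\rho).
\end{equation}
Put $G=\sqrt{2\ell/\pi}$.

\paragraph{Satisfiable formulas.}
Let the right agents follow a satisfying labeling $\chi^*$. In each left slot, let $a$ be the sign of $\sum_j\omega_j(\chi^*(v_j))$, with ties broken as $+1$. Given all vertices and edges, the summands are independent uniform signs. By symmetry and \eqref{eq:BE}, the expected product of $a$ with each summand is at least $(G-3)/\ell$. For $G\ge3$, \eqref{eq:hit} gives
\begin{equation}\label{eq:yes}
\E Y\ge\rho(1-\rho)\frac{G-3}{\ell}.
\end{equation}

\paragraph{Unsatisfiable formulas.}
Fix any decentralized policy, one left slot and one right slot. Condition on all other slots and on the agents' private randomness. The answer for each of the two slots is now a function of that slot alone.

Let $x(v,\chi)$ be the fraction of edges at $v$ on which the right slot's answer gives $v$ the label $\chi$. Label each vertex by its most frequent label. An edge violated by this labeling has an answer that disagrees with it at one endpoint or both. Since the graph is regular,
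\begin{equation}\label{eq:collision}
\frac1n\sum_v\sum_\chi x(v,\chi)^2\le\frac1n\sum_v\max_\chi x(v,\chi)\le1-\frac c2 .
\end{equation}

Next fix the vertices $v_1,\dots,v_\ell$ of the left slot. Let $y(j,\chi)$ be the probability, over the right slot's edge, that the only hit is between position $j$ and this right slot, and that $v_j$ receives the label $\chi$. The vector $y$ does not depend on the tables of the left slot, and
\[
0\le y(j,\chi)\le\frac2n\,x(v_j,\chi).
\]
After averaging over the edge, this pair of slots contributes $a\sum_{j,\chi}\omega_j(\chi)y(j,\chi)$ to $Y$. By \eqref{eq:BE}, the mean of this contribution over the tables is at most
\[
\frac2n\Big(\sqrt{2/\pi}\,\Big(\sum_{j,\chi}x(v_j,\chi)^2\Big)^{1/2}+3\Big).
\]
Average over the vertices using Jensen's inequality and \eqref{eq:collision}. Then remove the conditioning and sum over the $r^2$ pairs of slots. Since $\sqrt{1-c/2}\le1-c/4$,
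\begin{equation}\label{eq:no}
\E Y\le\rho\,\frac{(1-c/4)G+3}{\ell}.
\end{equation}

\paragraph{Parameters.}
Choose a constant integer $\ell_0$ such that $3\le cG/16$ whenever $\ell\ge\ell_0$. For a small constant $c'\in(0,1)$, set
\[
N=2\lceil c'n^{e_2}\rceil,\qquad b=\lceil c'n^{e_3}\rceil,\qquad \ell=\ell_0\lceil c'n^{2e_4}\rceil .
\]
Then $\rho=\Theta(n^{-e_1})$. We can also ensure that $\rho\le c/16$ for large $n$. This is automatic if $e_1>0$. If $e_1=0$, another exponent is positive, so $\limsup\rho\le2\ell_0c'$ and it suffices to take $c'$ small.

The bound \eqref{eq:yes} is now at least $(1-c/8)\rho G/\ell$. The bound \eqref{eq:no} is at most $(1-3c/16)\rho G/\ell$. They differ by $\Omega(\rho/\sqrt\ell)$.

If $e_1=0$, use the problem as constructed. It has $L=1$, and the optimal rewards in the two cases are separated by $\Omega(\ell^{-1/2})=\Omega(n^{-e_4})$.

If $e_1>0$, couple the agents by conditioning their initial states on $X=1$. In the notation of Section~\ref{sec:app},
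\[
\Lambda=\frac{\mathbf 1\{X=1\}}{\Pr(X=1)}\le\frac2\rho=O(n^{e_1}).
\]
The reward of a policy becomes $\frac12+\E Y/(2\Pr(X=1))$. Since $\Pr(X=1)\le\rho$, the two cases are again separated by $\Omega(n^{-e_4})$.

The reduction computes $\Pr(X=1)$ once, by enumerating the contents of the right slots. If their edges leave $n_0$ vertices uncovered and cover $n_1$ vertices exactly once, the conditional probability is $r\ell(n_1/n)(n_0/n)^{r\ell-1}$. As $r\le\sqrt n$, the enumeration takes time $\exp(O(\sqrt n\log n))$. The result is a rational number with polynomially many bits.

In both cases, take $\eps$ to be a sufficiently small constant times $n^{-e_4}$. An estimate of $\OPT$ within $\eps$ then decides the formula. An algorithm running in time $\exp(n^{1-\alpha})$ would decide 3SAT in time $\exp(o(s))$, contradicting randomized ETH. \qed

\end{document}
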